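# No compacting for trees: polynomial-size spanning tree formulations need $n^{3-o(1)}$ variables and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr, Konjevod, Little, Natarajan and Parekh gave a compact formulation of undirected minimum cut with only $O(n^2)$ variables. They left open Martin's question of 1991: does the spanning tree problem have a compact formulation with $O(n^2)$ variables, or with $O(n^2)$ constraints other than nonnegativity? We show that it has neither. Every polynomial-size linear formulation of the spanning tree polytope of $K_n$ has at least $n^{3-o(1)}$ variables and at least $n^{3-o(1)}$ constraints other than nonnegativity. The exponent 3 is optimal, and no symmetry is assumed. The same bounds hold for polynomial-size formulations of directed minimum cut, even those with a constant integrality gap. These results follow from a lower bound on the ordinary ranks of both factors in any polynomial-size nonnegative factorization of a slack matrix.

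## 1 Introduction

A linear program has two dimensions, and they can be very different. Its variables determine the space in which one optimizes, and its constraints, apart from nonnegativity, determine the order of a simplex basis. When one of these numbers is small, row or column generation can often cope with the other.

Extension complexity, the measure that grew out of the work of Yannakakis [17], counts all inequalities together, nonnegativity included. A lower bound on it does not say which dimension must be large. A program with $n^3$ inequalities may have only $n^2$ variables, or it may consist of $n^2$ equations in $n^3$ nonnegative variables.

Carr, Konjevod, Little, Natarajan and Parekh [4] showed that such savings occur for a basic problem. Their formulation of undirected minimum cut has $O(n^3)$ constraints but only $n-1$ variables besides the edge variables. By duality, it lets one impose all cut inequalities with $O(n^2)$ constraints. They asked whether their approach extends to spanning trees.

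### 1.1 Spanning trees

Edmonds [6] described the spanning tree polytope of $K_n$ with $\binom n2$ variables and exponentially many constraints. At the other extreme, a formulation with one variable per tree needs only $O(n^2)$ constraints. The compact formulations of Wong [16] and Martin [11] have $\Theta(n^3)$ of each. As recorded in [4], Martin asked whether either count can be reduced to $O(n^2)$. In view of the two extremes, the question concerns formulations of polynomial size.

The total number of inequalities is now well understood. Khoshkhah and Theis [9] showed that rectangle coverings cannot prove more than $O(n^2\log n)$. Pokutta [14] proved a cubic bound for symmetric formulations. Pelleriti [13] proved the bound $\Omega(n^3/\log^7 n)$ for all formulations. For the reason given above, none of these results excludes either saving. We know of no earlier superquadratic bound on either of the two counts.

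### 1.2 Our results

We answer both parts of Martin's question in the negative. Fix $c,\gamma>0$. For large $n$, a formulation of the spanning tree polytope with at most $n^c$ variables and constraints has at least $n^{3-\gamma}$ variables and at least $n^{3-\gamma}$ constraints other than nonnegativity (Theorem 3). The same holds for directed minimum cut, even with a fixed integrality gap (Theorem 4). So the saving of [4] depends on the graph being undirected.

We prove these results by showing that both factors of a polynomial-size nonnegative factorization have nearly cubic rank (Theorem 1). Since a rank is at most the number of terms, this also implies that the extension complexity is $n^{3-o(1)}$. For that quantity alone, the bound of [13] is sharper.

The idea is as follows. The slack of a tree in a subtour inequality is a number of components minus one. The known formulations subtract the one by choosing a root vertex, and they have a variable for each root and each edge. We show that each term of any factorization behaves as if it named a few vertices, and that a factor of low rank can name only few triples. A fixed-point argument then gives a distribution on vertex sets under which no possible root lies in many named triples. We plant a small forest with several branches. Every possible root fails to be named with the pairs of some branch, and we attach it to that branch. The factorization then cannot certify that even one component is present.

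Approximating nonnegative factors by functions of few coordinates goes back to Chan, Lee, Raghavendra and Steurer [5]. Our subcube decomposition is in the spirit of [7, 10]. Trees made of a small core and many leaves are also used in [13, 14].

### 1.3 Preliminaries

As in [4], an $M\times N$ *formulation* is a linear system with $N$ variables and $M$ equations or inequalities, not counting nonnegativity of individual variables. It comes with an affine map to the space of edge or arc vectors. Coefficients are arbitrary reals.

Let $V=\{1,\dots,n\}$. For $p\in[0,1]^V$, let $\mathbb E_p$ denote expectation over a set $S\subseteq V$ that contains each $r$ independently with probability $p_r$. Let $s_r$ be the indicator of $r\in S$. Put $\psi_r=s_r-p_r$ and $\psi_A=\prod_{r\in A}\psi_r$. For $f:2^V\to\mathbb R$ write $f(p)=\mathbb E_pf$ and $\hat f_p(A)=\mathbb E_p[f\psi_A]$. Then $f(p)$ is multilinear in $p$, and its mixed partial derivatives satisfy

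$$\hat f_p(A)=\partial_Af(p)\prod_{r\in A}p_r(1-p_r),\qquad f(p')=\sum_A\partial_Af(p)\prod_{r\in A}(p'_r-p_r).\tag{1}$$

If $0\le f\le1$, then

$$|\hat f_p(A)|\le\min\Big\{f(p),\ \prod_{r\in A}2p_r(1-p_r)\Big\}.\tag{2}$$

We use four standard inequalities, each for $q\ge2$.

* *Bonami* [2, 12]. If the $\zeta_r\in[-1,1]$ are independent with mean zero, then
$$\Big\|\sum_Ax_A\prod_{r\in A}\zeta_r\Big\|_q^2\le\sum_Aq^{|A|}x_A^2.\tag{3}$$
This follows from the case of uniform signs by Jensen's inequality.
* *Hypercontractivity for $m$ symbols* [12, Chapter 10]. If $P$ is a sum of functions that each depend on at most $j$ independent uniform symbols from an $m$-set, then $\|P\|_q\le(qm)^{j/2}\|P\|_2$.
* *Burkholder* [3]. Martingale differences $d_r$ satisfy $\|\sum d_r\|_q\le q\|(\sum d_r^2)^{1/2}\|_q$.
* *Hölder.* If $0\le f\le1$, $\mathbb Ef\le\lambda$, $\lambda\ge n^{-O(1)}$ and $q\ge\log n$, then
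$$|\mathbb E[fP]|\le\lambda^{1-1/q}\|P\|_q=O(\lambda)\|P\|_q.\tag{4}$$

The notation $\tilde O$ hides a fixed power of $\log n$. All asymptotic notation is uniform once the constants $\alpha,c,\gamma$ below are fixed.

## 2 Formulations and factorizations

For a forest $F$ on $V$ and a nonempty $S\subseteq V$, let $\kappa(F,S)$ be the number of components of $F[S]$.

**Theorem 1.** *Fix $\alpha\in(0,1]$, $c>0$ and $\gamma\in(0,1)$, and let $n$ be sufficiently large. Suppose that*

$$\kappa(F,S)-\alpha=\sum_ia_i(F)\,b_i(S)\tag{5}$$

*for all forests $F$ and all nonempty $S$, where the $a_i,b_i$ are nonnegative and there are at most $n^c$ terms. Then $\dim\operatorname{span}\{a_i\}\ge n^{3-\gamma}$ and $\dim\operatorname{span}\{b_i\}\ge n^{3-\gamma}$.*

The link with formulations is the argument of Yannakakis [17], keeping track of ranks.

**Lemma 2.** *Let $y^s$ be feasible points of an $M\times N$ formulation. Let $f_t$ be affine functions that are nonnegative on its feasible region and span a space of dimension $e$. Then $f_t(y^s)=\sum_iu_i(s)v_i(t)$ with at most $M+N+1$ terms and nonnegative $u_i,v_i$. The $u_i$ span dimension at most $N+1$, and the $v_i$ span dimension at most $M+e$.*

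*Proof.* Write the $M$ constraints as $g_i\ge0$ or $g_i=0$. By Farkas' lemma,

$$f_t(y)=\mu_0(t)+\sum_i\lambda_i(t)g_i(y)+\sum_j\mu_j(t)y_j.$$

Here $j$ ranges over the sign-constrained variables, and all multipliers except those of equations are nonnegative. Substituting $y^s$ removes the equations and gives the factorization. Each $u_i$ is an affine function of $y^s$. Comparing coefficients shows that each $\mu_j$, including $\mu_0$, is a linear combination of the $M$ functions $\lambda_i$ and a coefficient of $f_t$. These coefficients, as functions of $t$, span dimension $e$. □

**Theorem 3.** *Fix $c,\gamma>0$. For large $n$, every $M\times N$ formulation of the spanning tree polytope of $K_n$, or of its dominant, with $M,N\le n^c$ has $M,N\ge n^{3-\gamma}$.*

*Proof.* The polytope is a face of its dominant, so one more equation reduces the second case to the first. We may assume $\gamma<1$, and we work with the complete graph on $V\cup\{0\}$. Extend each forest $F$ on $V$ to a spanning tree by joining $0$ to one vertex of each component. For nonempty $S\subseteq V$, the slack of this tree in $x(E(S))\le|S|-1$ is $\kappa(F,S)-1$. Apply Lemma 2 with $e=O(n^2)$, and then Theorem 1 with $\alpha=1$, $c+1$ and $\gamma/2$. □

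A *directed cut* of the complete digraph is the set of arcs entering a nonempty proper vertex subset. A formulation of directed minimum cut has *gap at most $1/\alpha$* if its image contains the incidence vectors of all directed cuts and, for all nonnegative costs, its optimum is at least $\alpha$ times the minimum cost of a directed cut.

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $c,\gamma>0$. For large $n$, every $M\times N$ formulation of directed minimum cut on $n$ vertices with gap at most $1/\alpha$ and $M,N\le n^c$ has $M,N\ge n^{3-\gamma}$.*

*Proof.* Extend $F$ as above, direct the tree away from $0$, and add an arc from every vertex of $V$ to $0$. Give these arcs cost 1 and all other arcs cost 0. The arcs of cost 1 form a strongly connected digraph, so the objective minus $\alpha$ is nonnegative on the feasible region. At the cut entering $S\subseteq V$ it equals $\kappa(F,S)-\alpha$. Apply Lemma 2, with points indexed by $S$ and functions indexed by $F$, and then Theorem 1. □

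## 3 The forests

The rest of the paper proves Theorem 1.

**Assumptions.** Drop the terms with $b_i\equiv0$ and scale the others so that $\max b_i=1$. Then $a_i\le n$. Put $b_i(\emptyset)=0$. Fix an integer $k\ge4/\gamma$ and an integer $\ell>\max\{2,k/\alpha\}$, and let

$$m=k\ell,\qquad h=k(2\ell+1),\qquad\beta=(2h+26)(m+3)+m+h+2,$$

$$\rho=n^{-\gamma/(8\beta)},\qquad\varepsilon=n^{-c-3}.$$

Errors of size $\tilde O(n\varepsilon)$ per term sum to $o(1)$. If $d<n^{3-\gamma}$, then $d\rho^{-4\beta}\le n^{3-\gamma/2}$.

Let $H$ be the following forest on $h$ vertices. It has $k$ components, called *branches*. Branch $j$ consists of a vertex $u_j$ and $\ell$ paths $u_j\,v_{j,l}\,y_{j,l}$, for $1\le l\le\ell$. The $m$ vertices $y_{j,l}$ are the *hubs*.

A *placement* $\tau$ is an injection of the vertices of $H$ into $V$. We identify $H$ with its image, the *core*, and write $U$ for the rest of $V$. A *coloring* $R$ maps $U$ to the hubs. Joining each $r\in U$ to $R(r)$ gives a forest, so we regard $a_i$ as a function of $(\tau,R)$. Random colorings are always uniform.

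A *pattern* is a subset $C$ of the core, and $\kappa(C)$ is the number of components of $H[C]$. For a function $b$ on $2^V$, define $b_C$ on $2^U$ by $b_C(L)=b(C\cup L)$.

Let $p\in[0,\rho]^V$. A vertex $r$ is *full* if $p_r\ge\rho/2$. Let $\nu_p$ be the measure that gives a placement the mass

$$n^{-h}\prod_{z\text{ in the core}}\max\{0,\,2p_z/\rho-1\}.$$

Given a family $\mathcal H$ of triples of vertices, call a placement *generic* if it satisfies the following conditions.

* All core vertices are full.
* No triple of core vertices lies in $\mathcal H$.
* For each $r\in U$ with $p_r>0$, there is a branch $j(r)$ such that $\{r,z,z'\}\notin\mathcal H$ for all $z,z'$ in that branch.

When $p_r=0$ we choose $j(r)$ arbitrarily. The families that we need will depend on $p$, so we choose $p$ as a fixed point.

**Lemma 5.** *For each $p\in[0,\rho]^V$, let $\mathcal H(p)$ be a family of at most $n^{3-\gamma/2}$ triples. Suppose that $\{p:t\in\mathcal H(p)\}$ is closed for every triple $t$. Then there is a $p$ such that $\nu_p$ has total mass $\Omega(1)$, and the placements that are not generic for $\mathcal H(p)$ have mass $o(1)$.*

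*Proof.* Let $K_r$ be the closed set of those $p$ for which $r$ lies in more than $6n^{2-\gamma/2}$ triples of $\mathcal H(p)$. Every $p$ lies in fewer than $n/2$ of the sets $K_r$. By compactness there is a $\delta>0$ such that every $p$ is at distance less than $\delta$ from fewer than $n/2$ of them. By Brouwer's theorem, the map

$$p\mapsto\big(\rho\min\{1,\operatorname{dist}(p,K_r)/\delta\}\big)_{r\in V}$$

has a fixed point $p$, where the distance to the empty set is infinite. At least $n/2$ of its coordinates equal $\rho$, so $\nu_p$ has mass $\Omega(1)$. Moreover, $p_r>0$ implies $p\notin K_r$.

The measure $\nu_p$ is supported on full cores and is dominated by the law of $h$ independent uniform vertices. Under that law, the second condition fails with probability $O(n^{-\gamma/2})$. For a given $r$ with $p_r>0$, each branch is unsuitable with probability $O(n^{-\gamma/2})$, independently of the others. So the third condition fails with probability $O(n^{1-k\gamma/2})=o(1)$. □

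Fix a generic placement. A *world* is any map $\xi$ from $\{1,\dots,k\}$ to the hubs. Put

$$W_\xi=\{r\in U:R(r)=\xi(j(r))\}.$$

For random $R$, this set contains each vertex of $U$ independently with probability $1/m$. For $W\subseteq U$, let $p^W_r=mp_r$ on $W$ and $p^W_r=0$ on $U\setminus W$.

A pattern is *safe* for $\xi$ if it contains the image of $\xi$. Adding vertices of $W_\xi$ to a safe pattern creates no new component. Hence

$$\sum_ia_i(\tau,R)\,b_{i,C}(p^{W_\xi})=\kappa(C)-\alpha\qquad\text{for $C$ safe for $\xi$.}\tag{6}$$

If $C$ contains all hubs, the same identity holds with $p$ in place of $p^{W_\xi}$.

Both parts of the proof end with the following *test distribution*. Independently for each $j$, choose $l$ uniformly, set $\xi(j)=y_{j,l}$, and put $v_{j,l}$ and $y_{j,l}$ into $C$. Also put each $u_j$ into $C$ independently with probability $1/\ell$. Then $C$ is safe for $\xi$ and $\kappa(C)=k$. We will show that if either span is small, then the terms of (6) force

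$$k-\alpha\ge k(1-1/\ell)-o(1).\tag{7}$$

This contradicts $\ell>k/\alpha$.

## 4 Decomposing a term

In this section $p\in[0,\rho]^V$ and $b:2^V\to[0,1]$ are arbitrary. We state three lemmas and then prove them.

### 4.1 Pieces and heavy sets

**Lemma 6.** *There are a constant $w$ and an integer $D=\tilde O(1)$ with the following property. For every placement there is a partition of $2^U$ into at most $D$ subcubes, called the pieces of $b$. Each piece $\pi$ fixes a set $Y_\pi$ of at most $w$ coordinates to 1, and some other coordinates to 0. All coordinates fixed by any piece lie in a set $Z\subseteq\{r\in U:p_r>0\}$ with $|Z|\le D-h$.*

*Put $g_\pi(C)=\mathbb E_p[b_C\mathbf 1_\pi]$. Let $W$ contain each vertex of $U$ independently with probability $1/m$, and let $\tilde p$ equal $p^W$ on $Z$ and $p$ elsewhere. With probability at least $1-\varepsilon$, for all $\pi$, all $C$ and both $p'\in\{p^W,\tilde p\}$,*

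$$\mathbb E_{p'}[b_C\mathbf 1_\pi]=m^{|Y_\pi|}\,\mathbf 1[Y_\pi\subseteq W]\,\big((1+o(1))g_\pi(C)+\tilde O(\varepsilon)\big).\tag{8}$$

We call $W$ *typical* for $b$ when (8) holds. The pieces do not depend on $W$.

A *restriction* of $p$ sets at most $h$ full coordinates to 1 and at most $D$ other coordinates to 0. A set $A\subseteq V$ is *heavy* for $b$ if some restriction $p'$ satisfies

$$|\hat b_{p'}(A)|\ge\rho^5\,(b(p')+\varepsilon).$$

This definition involves no placement, and it is a closed condition on $p$. By (2), heavy sets have size $O(1)$.

**Lemma 7.** *Suppose that a family of functions $2^V\to[0,1]$ spans dimension at most $d$. Then at most $d\rho^{-2h-25}$ sets are heavy for some member of the family.*

A *face* with *directions* $B$ is a family of patterns $\Phi=\{C_0\cup B':B'\subseteq B\}$, where $C_0\cap B=\emptyset$. For a function $g$ on patterns, write

$$\Delta_\Phi g=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}g(C_0\cup B').$$

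**Lemma 8.** *Suppose that all core vertices are full. Let $\pi$ be a piece of $b$, and let $\Phi$ be a face with directions $B$, where $1\le|B|\le3$. Suppose that no set heavy for $b$ contains $Y_\pi\cup B$.*

*(a) If $W\supseteq Y_\pi$ is typical, then*

$$|\Delta_\Phi g_\pi|\le o(1)\sum_{C\in\Phi}g_\pi(C)+\sqrt\rho\sum_{C\in\Phi}b_C(p^W)+\tilde O(\varepsilon).$$

*(b) If $Y_\pi=\emptyset$, then $|\Delta_\Phi g_\pi|\le o(1)\big(\varepsilon+\sum_{C\in\Phi}g_\pi(C)\big)$.*

### 4.2 Proofs

We need two auxiliary lemmas. The first two parts of Lemma 9 are standard level inequalities. Lemma 10 is the usual trace bound for rank; see [1].

**Lemma 9.** *Let $f:2^V\to[0,1]$, $p\in[0,1]^V$, $\lambda\ge\max\{f(p),\varepsilon\}$ and $1\le K=\tilde O(1)$.*

*(a) For each fixed $j$, $\sum_{|A|\le j}\hat f_p(A)^2=\tilde O(\lambda^2)$.*

*(b) If every $p_r$ is either 1 or at most $\rho$, then $\sum_AK^{|A|}\hat f_p(A)^2=\tilde O(\lambda^2)$.*

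*(c) If $p\in[0,\rho]^V$, $\rho\le\eta\le1$ and $\mathbb E_p[fs_r]\le\eta\lambda$ for all $r$, then $\sum_{A\ne\emptyset}K^{|A|}\hat f_p(A)^2=\tilde O(\eta\lambda^2)$. The hidden factor does not depend on $\eta$.*

*Proof.* Let $q=\lceil\log n\rceil$ and fix $j\ge1$. Choose a unit vector $(x_A)_{|A|=j}$ such that $P=\sum x_A\psi_A$ satisfies

$$\mathbb E_p[fP]=\Big(\sum_{|A|=j}\hat f_p(A)^2\Big)^{1/2}.$$

By (3), $\|P\|_q\le q^{j/2}$, so (4) gives (a).

Under the hypothesis of (b), Parseval's identity gives $\sum_A\rho^{-|A|}\hat f_p(A)^2\le1$. So for a large enough constant $j_0$, the sets with $|A|>j_0$ contribute at most $(K\rho)^{j_0}\le\rho\varepsilon^2$ to the sums in (b) and (c). This proves (b). For (c), it remains to show that $\mathbb E_p[fP]=\tilde O(\sqrt\eta\,\lambda)$ for each $j\le j_0$.

Write $P=\sum_r\psi_rP_r$, grouping the sets $A$ by their largest element $r$. Let $x_r$ be the Euclidean norm of the coefficients of $P_r$. Then $\sum x_r^2=1$ and $\|P_r\|_{2q}\le(2q)^{j/2}x_r$.

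Consider first the $r$ with $x_r>\sqrt\eta$. These $x_r$ sum to at most $\eta^{-1/2}$. Since $\mathbb E_p[f|\psi_r|]\le2\eta\lambda$, inequality (4) bounds their total contribution by $\tilde O(\sqrt\eta\,\lambda)$.

The remaining nonzero terms $\psi_rP_r$ are martingale differences. With sums and maxima taken over these $r$, the inequalities of Burkholder and Hölder give

$$\Big\|\sum\psi_rP_r\Big\|_q\le q\,\Big\|\max\frac{|P_r|}{x_r}\Big\|_{2q}\,\Big\|\sum x_r^2\psi_r^2\Big\|_q^{1/2}.$$

The norm of the maximum is at most $n^{1/(2q)}(2q)^{j/2}$. The last sum has independent terms in $[0,\eta]$ and mean at most $\rho\le\eta$, so its $q$-norm is $O(q\eta)$ by the Chernoff bound. The right side is therefore $\tilde O(\sqrt\eta)$, and (4) completes the proof. □

**Lemma 10.** *Let $\mathcal F$ span dimension at most $d$, and let the $J_t$ be finitely many seminorms. Suppose that each $f\in\mathcal F$ has a number $\lambda(f)>0$ with $\sum_tJ_t(f)^2\le\Lambda\lambda(f)^2$. Then at most $d\Lambda/\delta^2$ indices $t$ satisfy $J_t(f)\ge\delta\lambda(f)$ for some $f\in\mathcal F$.*

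*Proof.* Suppose there are $T$ such indices, with witnesses $f_t$. Choose linear functionals $\varphi_t$ with $|\varphi_t|\le J_t$ and $\varphi_t(f_t)=J_t(f_t)$. The $T\times T$ matrix $(\varphi_{t'}(f_t)/\lambda(f_t))$ has rank at most $d$, trace at least $\delta T$, and squared Frobenius norm at most $\Lambda T$. The square of the trace is at most the rank times the squared Frobenius norm, so $\delta^2T^2\le d\Lambda T$. □

*Proof of Lemma 6.* Let $\eta$ be a negative power of $\log n$, to be chosen below. Start with the whole cube. Split a subcube $\pi$ on a free coordinate $r$ whenever some pattern $C$ satisfies

$$g_\pi(C)\ge\varepsilon\quad\text{and}\quad\mathbb E_p[b_C\mathbf 1_\pi s_r]>\eta\,g_\pi(C).$$

The pieces are the leaves of the resulting tree, and $Z$ is the set of coordinates used for splitting.

A subcube is split only if $\rho^{|Y_\pi|}\ge\varepsilon$, so $|Y_\pi|=O(1)$ throughout. Each step that fixes a coordinate to 0 multiplies some $g_\pi(C)\ge\varepsilon$ by at most $1-\eta$, and no step increases any $g_\pi(C)$. Hence a path has $O(\eta^{-1}\log n)$ such steps, and the tree has $\tilde O(1)$ nodes.

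Fix a leaf $\pi$ and a pattern $C$. On the free coordinates of $\pi$, define $f(L)=\Pr_p[\pi]\,b_C(Y_\pi\cup L)$. Then $f(p)=g_\pi(C)$, and Lemma 9(c) applies with $\lambda=g_\pi(C)+\varepsilon/\eta$.

For either choice of $p'$ we have $p'_r=p_rX_r$, where the $X_r\in[0,m]$ are independent with mean 1. By (1),

$$f(p')-f(p)=\sum_{A\ne\emptyset}\hat f_p(A)\prod_{r\in A}\frac{X_r-1}{1-p_r}.$$

Take $q=2\ln(1/\varepsilon)$. By (3) and Lemma 9(c) with $K=4m^2q$, this difference has $q$-norm $\tilde O(\sqrt\eta\,\lambda)$. Choose $\eta$ so that the norm is at most $\lambda/\log n$. By Markov's inequality, $|f(p')-f(p)|\le e\lambda/\log n$ except with probability $\varepsilon^2$. Finally,

$$\mathbb E_{p'}[b_C\mathbf 1_\pi]=f(p')\,\frac{\Pr_{p'}[\pi]}{\Pr_p[\pi]},\qquad\frac{\Pr_{p'}[\pi]}{\Pr_p[\pi]}=m^{|Y_\pi|}\,\mathbf 1[Y_\pi\subseteq W]\,(1+\tilde O(\rho)).$$

A union bound over $\pi$, $C$ and the two choices of $p'$ gives (8). □

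*Proof of Lemma 7.* Different heavy sets may need different restrictions. We find a single product measure that serves many of them.

Let $\omega=1/(4D)$. Choose the coordinates of $p^*$ independently. With probability $p_r^2$, let $p_r^*=1$. With probability $\omega$, let $p_r^*$ take the *middle value* $p_r(1-p_r)/\omega$. Otherwise let $p_r^*=0$. Then $p_r^*$ has mean $p_r$ and variance at most $2p_r^2/\omega$. The middle value lies between $p_r$ and $1/2$.

Let $A$ be heavy for $b$ with restriction $p'$, and put $\lambda=b(p')+\varepsilon$. Since $\hat b_{p'}(A)\ne0$, the set $A$ avoids the restricted coordinates and $p$ is positive on $A$. Condition on the event that $p^*$ agrees with $p'$ on the restricted coordinates and takes the middle values on $A$. This event has probability at least

$$(\rho/2)^{2h}(1-\omega-\rho^2)^D\omega^{|A|}\ge\rho^{2h+1}.$$

By multilinearity, the conditional mean of $\partial_Ab(p^*)$ is $\partial_Ab(p')$. On $A$ we have $p_r^*(1-p_r^*)\ge p_r(1-p_r)$. So (1) gives

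$$\mathbb E\,|\hat b_{p^*}(A)|\ge\rho^5\lambda.$$

Let $p^{**}$ be $p^*$ with the coordinates in $A$ reset to those of $p$. Then $b(p^*)\le\omega^{-|A|}b(p^{**})$. By (1) and Lemma 9(b),

$$\mathbb E\,b(p^{**})^2\le\sum_{A'}(8/\omega)^{|A'|}\,\hat b_{p'}(A')^2=\tilde O(\lambda^2).$$

Thus $X=b(p^*)+\varepsilon$ satisfies $\mathbb EX^2=\tilde O(\lambda^2)$. Also $|\hat b_{p^*}(A)|\le X$. Let $\mathcal G$ be the event $|\hat b_{p^*}(A)|\ge\rho^6X$. By Cauchy–Schwarz,

$$\rho^5\lambda\le\tilde O(\lambda)\big(\rho^6+\Pr[\mathcal G]^{1/2}\big),$$

so $\mathcal G$ has conditional probability at least $\rho^{11}$.

Consequently, some fixed $p^*$ satisfies $\mathcal G$ for at least a $\rho^{2h+12}$ fraction of the heavy sets. Apply Lemma 10 to the seminorms $b\mapsto|\hat b_{p^*}(A)|$ for $|A|=O(1)$, with $\lambda(b)=b(p^*)+\varepsilon$. By Lemma 9(a), the number of these sets is $\tilde O(d\rho^{-12})\le d\rho^{-13}$. □

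*Proof of Lemma 8.* For (a), obtain $p^\circ$ from $p$ by setting the coordinates in $Z\setminus W$ to 0. Put

$$\mu=\varepsilon+\sum_{C\in\Phi}b_C(p^\circ),\qquad x_A=\big|\Delta_\Phi\,\mathbb E_{p^\circ}[b_C\psi_A]\big|\quad(A\subseteq Z\cap W),$$

where $\Delta_\Phi$ acts on the variable $C$. By (2), $x_A\le\mu$ and $x_A\le8(2\rho)^{|A|}$.

Let $p'$ be the restriction that equals $p^\circ$ on $U$, equals $p$ on $B$, and equals the indicator of $C_0$ on the rest of the core. Then $b(p')+\varepsilon\le\mu$. If $A\supseteq Y_\pi$, then $A\cup B$ is not heavy, so

$$x_A=\frac{|\hat b_{p'}(A\cup B)|}{\prod_{z\in B}p_z(1-p_z)}\le64\rho^2\mu.\tag{9}$$

Let $\varphi$ be $\mathbf 1_\pi$ times the density of the measure $\tilde p$ with respect to $p^\circ$. On the support of $p^\circ$, it is a product of one factor for each $r\in Z\cap W$. This factor is

* $mp_r+m\psi_r$, if $\pi$ fixes $r$ to 1;
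* $(1-mp_r)\big(1-\psi_r/(1-p_r)\big)$, if $\pi$ fixes $r$ to 0;
* $1+(m-1)\psi_r/(1-p_r)$, otherwise.

Hence $\varphi=\sum_A\varphi_A\psi_A$ with $|\varphi_A|\le(2m)^{|A|}$. If $A\not\supseteq Y_\pi$, then $|\varphi_A|\le m\rho(2m)^{|A|}$.

For a large enough constant $j_0$, the sets with $|A|>j_0$ contribute at most $\sum_{j>j_0}8(4mD\rho)^j\le\rho\varepsilon$ to $\sum_A|\varphi_A|x_A$. There are $\tilde O(1)$ other sets, and each contributes $O(\rho\mu)$. Therefore

$$\big|\Delta_\Phi\,\mathbb E_{\tilde p}[b_C\mathbf 1_\pi]\big|=\tilde O(\rho\mu).$$

The density of $p^\circ$ with respect to $\tilde p$ is at most $(1+O(\rho))^D\le2$. Summing (8) over the pieces, for both $\tilde p$ and $p^W$, then gives

$$b_C(p^\circ)\le2b_C(\tilde p)\le4b_C(p^W)+\tilde O(\varepsilon).$$

This bounds $\mu$, and (a) follows by applying (8) to $\pi$.

For (b), obtain $p^\circ$ instead by setting to 0 the coordinates fixed by $\pi$. Then $g_\pi(C)=(1-\tilde O(\rho))\,b_C(p^\circ)$, with a factor independent of $C$. Now use (9) with $A=\emptyset$. □

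## 5 The span of the set factors

Suppose that the $b_i$ span dimension $d<n^{3-\gamma}$ for arbitrarily large $n$. Let $\mathcal H(p)$ consist of the triples contained in a set that is heavy for some $b_i$. By Lemma 7, $|\mathcal H(p)|\le d\rho^{-4\beta}$. Use Lemma 5 to choose $p$ and a generic placement $\tau$. By a union bound, there is a coloring $R$ for which every $W_\xi$ is typical for every $b_i$. Fix it, and write $a_i=a_i(\tau,R)$.

Call a piece $\pi$ *active* in $\xi$ if $Y_\pi\subseteq W_\xi$. If $\pi$ is active in some world, then $j(r)\mapsto R(r)$, for $r\in Y_\pi$, defines a partial map $\theta$ from branches to hubs. We call $\theta$ the *type* of $\pi$. The piece is active in $\xi$ exactly when $\theta\subseteq\xi$. For each partial map $\theta$, put

$$G_\theta(C)=\sum_i\ \sum_{\text{pieces $\pi$ of $b_i$ of type $\theta$}}a_i\,m^{|Y_\pi|}\,g_\pi(C)\ \ge0.$$

Let $\mathcal C_\theta$ be the cube of patterns containing the image of $\theta$. By (6) and (8),

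$$\sum_{\theta\subseteq\xi}G_\theta(C)=\kappa(C)-\alpha+o(1)\qquad\text{for $C$ safe for $\xi$.}\tag{10}$$

**Lemma 11.** *Each $G_\theta$ is $O(1)$ on $\mathcal C_\theta$. For a face $\Phi\subseteq\mathcal C_\theta$, we have $\Delta_\Phi G_\theta=o(1)$ if $\Phi$ has three directions. The same holds if $\Phi$ has two directions, both in one branch $j\in\operatorname{dom}\theta$.*

*Proof.* Suppose first that $\theta\ne\emptyset$. Extend $\theta$ to a world $\xi$ with the same image. Every pattern in $\mathcal C_\theta$ is safe for $\xi$, so (10) gives the bound $O(1)$.

Let $B$ be the directions of $\Phi$, and let $\pi$ have type $\theta$. By genericity, $Y_\pi\cup B$ contains a triple outside $\mathcal H(p)$. If $|B|=3$, this triple is $B$. Otherwise it is $B\cup\{r\}$ for an $r\in Y_\pi$ with $j(r)=j$. So Lemma 8(a) applies with $W=W_\xi$. Multiply it by $a_im^{|Y_\pi|}$ and sum over terms and pieces. By (10) and (6), the result is $o(1)+\tilde O(\sqrt\rho)=o(1)$.

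Now let $\theta=\emptyset$. Applying (10) to constant worlds shows that $G_\emptyset=O(1)$ on patterns containing a hub. By Lemma 8(b), every face with three directions satisfies

$$|\Delta_\Phi G_\emptyset|\le o(1)\Big(1+\sum_{C\in\Phi}G_\emptyset(C)\Big).$$

If $C_0$ contains no hub, apply this to a face with base $C_0$ and three hubs as directions. The other seven values are $O(1)$, so $G_\emptyset(C_0)=O(1)$ as well. The claim about differences follows. □

The patterns and types form fixed finite sets, so we may pass to a subsequence of $n$ along which every $G_\theta$ converges on $\mathcal C_\theta$. In the limit, (10) holds exactly. Each $G_\theta$ is then a nonnegative multilinear polynomial of degree at most 2 in the free variables of $\mathcal C_\theta$. It has no monomial $s_zs_{z'}$ with $z,z'$ in one branch of $\operatorname{dom}\theta$.

We compare two distributions on the subsets of a branch. The first, $\mathcal D_1$, is the one used by the test distribution. The second, $\mathcal D_0$, takes the whole branch with probability $1/\ell$ and the empty set otherwise. Under both, every vertex is present with probability $1/\ell$. For a quadratic polynomial $G$, let $G_{zz'}$ be the coefficient of $s_zs_{z'}$, and put

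$$\Lambda_j(G)=\sum_{\{z,z'\}\text{ in branch }j}G_{zz'}\,\big(\mathbb E_{\mathcal D_1}[s_zs_{z'}]-\mathbb E_{\mathcal D_0}[s_zs_{z'}]\big).$$

When the branches are independent, replacing $\mathcal D_1$ by $\mathcal D_0$ on branch $j$ decreases $\mathbb EG$ by exactly $\Lambda_j(G)$. The function $\kappa=\sum s_z-\sum_{zz'\in E(H)}s_zs_{z'}$ is quadratic. A branch has one component under $\mathcal D_1$, and $1/\ell$ components on average under $\mathcal D_0$. Hence $\Lambda_j(\kappa)=1-1/\ell$.

Call $\theta$ *proper* if $\theta(j)$ lies in branch $j$ for every $j\in\operatorname{dom}\theta$, and write $|\theta|=|\operatorname{dom}\theta|$. Under the test distribution, $\theta\subseteq\xi$ has probability $\ell^{-|\theta|}$ if $\theta$ is proper, and probability 0 otherwise. Condition on this event, and replace $\mathcal D_1$ by $\mathcal D_0$ on all branches outside $\operatorname{dom}\theta$. The pattern stays in $\mathcal C_\theta$, where $G_\theta\ge0$. Thus

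$$\mathbb E[G_\theta(C)\mid\theta\subseteq\xi]\ge\sum_{j\notin\operatorname{dom}\theta}\Lambda_j(G_\theta).$$

Taking expectations in (10) gives

$$k-\alpha\ge\sum_j\ \sum_{\theta\text{ proper},\ j\notin\operatorname{dom}\theta}\ell^{-|\theta|}\Lambda_j(G_\theta).\tag{11}$$

It remains to evaluate the inner sum. Fix two vertices $z,z'$ of branch $j$. Since $\ell\ge3$, we can take $\xi(j)$ to be a hub of that branch other than $z,z'$. Choose the other values of $\xi$ as in the test distribution, and compare the coefficients of $s_zs_{z'}$ in (10). Types with $j\in\operatorname{dom}\theta$ contribute nothing. Fixing further hubs to 1 does not change this coefficient, because the degree is at most 2. Averaging over $\xi$ gives

$$\sum_{\theta\text{ proper},\ j\notin\operatorname{dom}\theta}\ell^{-|\theta|}(G_\theta)_{zz'}=\kappa_{zz'}.$$

So each inner sum in (11) equals $\Lambda_j(\kappa)=1-1/\ell$. This gives the contradiction (7) and proves the bound of Theorem 1 for the $b_i$.

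## 6 The span of the forest factors

Now suppose that the $a_i$ span dimension $d<n^{3-\gamma}$. Put $Q=\rho^{-2h-26}$.

### 6.1 Choosing the core

For a function $a(\tau,R)$, a triple $t$ and a placement $\tau$, define a seminorm $J(a,t,\tau)$ as follows.

* If $t$ lies in the core, let $J=|\mathbb E_Ra|$.
* If $t$ has exactly one vertex $r$ outside the core, let
$$J=\max\big|\mathbb E_R\big[a\cdot(\mathbf 1[R|_Y=\sigma]-\mathbf 1[R|_Y=\sigma'])\big]\big|.$$
The maximum is over sets $Y\subseteq U$ with $r\in Y$ and $|Y|\le w$, and colorings $\sigma,\sigma'$ of $Y$ that differ only at $r$.
* Otherwise let $J=0$.

If $0\le a\le n$, then $J\le\mathbb E_Ra$. Moreover, for any $\varepsilon'\ge n^{-O(1)}$,

$$\Big(\sum_tJ(a,t,\tau)^2\Big)^{1/2}=\tilde O(\mathbb E_Ra+\varepsilon').\tag{12}$$

To see this, write $a(\tau,\cdot)=\sum_Aa^{=A}$ in its orthogonal (Efron–Stein) decomposition. The difference of indicators above has norm at most 1, depends only on $Y$, and averages to zero over $R(r)$. So in the second case, $J^2\le\sum_{A\ni r,\,|A|\le w}\|a^{=A}\|_2^2$. The left side of (12) is therefore $O(\|P\|_2)$, where $P=\sum_{|A|\le w}a^{=A}$. By (4), applied to $a/n$, and hypercontractivity,

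$$\|P\|_2^2=\mathbb E_R[aP]\le\tilde O(\mathbb E_Ra+\varepsilon')\,\|P\|_2,$$

which proves (12).

For $X\subseteq V$, let $\bar J(a,t,X)$ and $\mu(a,X)$ be the integrals of $J(a,t,\tau)$ and $\mathbb E_Ra$, with respect to $\nu_p$, over the placements whose hubs avoid $X$. Let $\mathcal H(p)$ consist of the triples $t$ such that

$$\bar J(a_i,t,X)\ge\rho^\beta\,(\mu(a_i,X)+\varepsilon)$$

for some $i$ and some $X$ with $|X|\le Q$. This is a closed condition on $p$.

**Lemma 12.** *For every $p\in[0,\rho]^V$, we have $|\mathcal H(p)|\le d\rho^{-4\beta}$.*

*Proof.* Let $\omega=1/(2Q)$, and let $X^*$ contain each vertex independently with probability $1-\omega$. Take $t\in\mathcal H(p)$ with witnesses $a=a_i$ and $X$, and put $\lambda=\mu(a,X)+\varepsilon$. With probability at least $1/2$ we have $X\subseteq X^*$. Condition on this event.

A set of $m$ hubs that avoids $X$ now avoids $X^*$ with probability $\omega^m$. So $\bar J(a,t,X^*)$ has mean at least $\omega^m\rho^\beta\lambda$, and it never exceeds $\lambda$. Also, $\mu(a,X^*)+\omega^m\varepsilon$ has mean $\omega^m\lambda$. It follows that

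$$\bar J(a,t,X^*)\ge\tfrac12\rho^\beta\,\big(\mu(a,X^*)+\omega^m\varepsilon\big)$$

with conditional probability at least $\omega^m\rho^\beta/2$.

Hence one set $X^*$ satisfies this inequality for at least an $\omega^m\rho^\beta/4$ fraction of $\mathcal H(p)$. By (12) and Minkowski's inequality,

$$\sum_t\bar J(a_i,t,X^*)^2=\tilde O\big((\mu(a_i,X^*)+\omega^m\varepsilon)^2\big)\quad\text{for every } i.$$

Lemma 10 now gives $|\mathcal H(p)|=\tilde O(dQ^m\rho^{-3\beta})\le d\rho^{-4\beta}$. □

Choose $p$ by Lemma 5, and write $\mathcal H=\mathcal H(p)$. Let $V_i$ be the union of the sets heavy for $b_i$. Lemma 7, applied to the single function $b_i$, gives $|V_i|\le Q$.

**Lemma 13.** *There is a generic placement $\tau$ such that, for every pattern $C$ containing all hubs,*

$$\sum_ib_{i,C}(p)\sum_{t\subseteq V_i,\ t\notin\mathcal H}J(a_i,t,\tau)=O(\rho).\tag{13}$$

*Proof.* For a set $T$ of at most $m$ full vertices, let $b_i[T]=b_i(p')+\varepsilon$, where $p'$ is $p$ with the coordinates in $T$ set to 1. Let $T_\tau$ be the set of hubs of $\tau$. We use three facts.

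1. We have $b_i[T]=(1+O(\rho^4))\,b_i[T\cap V_i]$. This follows from (1), one vertex at a time, because no singleton outside $V_i$ is heavy for $b_i$.
2. For $T'\subseteq T$ we have $b_i[T]\le(2/\rho)^m\,b_i[T']$, because the vertices of $T$ are full.
3. We have $\sum_ia_i(\tau,R)\,b_i[T_\tau]=O(1)$. This follows from (5), because a set containing all hubs induces at most $h$ components.

Consider

$$E(\tau)=\sum_ib_i[T_\tau]\sum_{t\subseteq V_i,\ t\notin\mathcal H}J(a_i,t,\tau).$$

Split $\int E\,d\nu_p$ according to $i$, $t$ and $T=T_\tau\cap V_i$. Put $X=V_i\setminus T$. By the first fact, and since $t\notin\mathcal H$, one part is at most

$$2\,b_i[T]\,\bar J(a_i,t,X)\le2\rho^\beta\,b_i[T]\,(\mu(a_i,X)+\varepsilon).$$

If the hubs of a full placement $\tau'$ avoid $X$, then $T_{\tau'}\cap V_i\subseteq T$. The first two facts then give $b_i[T]=O(\rho^{-m})\,b_i[T_{\tau'}]$. So the part is at most

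$$O(\rho^{\beta-m})\Big(\varepsilon+\int b_i[T_{\tau'}]\ \mathbb E_Ra_i(\tau',R)\,d\nu_p(\tau')\Big).$$

Each $i$ has $O(Q^{m+3})$ parts. By the third fact and the choice of $\beta$,

$$\int E\,d\nu_p=O(Q^{m+3}\rho^{\beta-m})=O(\rho^{h+2}).$$

The generic placements have mass $\Omega(1)$, so one of them has $E(\tau)\le\rho^{h+1}$. Finally, $b_{i,C}(p)\le(2/\rho)^h\,b_i[T_\tau]$ whenever $C$ contains all hubs. □

### 6.2 The contradiction

Fix this placement, and put

$$G_i(C,\xi)=\mathbb E_R\big[a_i\,b_{i,C}(p^{W_\xi})\big].$$

By (6), these nonnegative numbers sum to $\kappa(C)-\alpha$ when $C$ is safe for $\xi$. Colorings for which $W_\xi$ is not typical for $b_i$ contribute at most $n\varepsilon$. So (8) gives

$$G_i(C,\xi)=(1+o(1))\sum_\pi m^{|Y_\pi|}\,g_\pi(C)\ \mathbb E_R\big[a_i\mathbf 1[Y_\pi\subseteq W_\xi]\big]+\tilde O(n\varepsilon),\tag{14}$$

where $\pi$ ranges over the pieces of $b_i$. Let $I_{j,l}$ be the set of those $i$ for which $V_i$ meets the core in exactly $\{u_j,v_{j,l}\}$. These sets of indices are pairwise disjoint.

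**Lemma 14.** *(a) If a core vertex $z$ is not in $V_i$, then for every pattern $C$,*

$$G_i(C\cup\{z\},\xi)=(1+o(1))\,G_i(C,\xi)+\tilde O(n\varepsilon).$$

*(b) If $C$ contains all hubs, then the terms for which $V_i$ contains at least three core vertices have $\sum G_i(C,\xi)=o(1)$.*

*(c) If $C$ contains all hubs and $\xi,\xi'$ differ only at $j$, then $\sum_{i\in I_{j,l}}|G_i(C,\xi)-G_i(C,\xi')|=o(1)$.*

*Proof.* (a) No set heavy for $b_i$ contains $z$. For typical $W$, sum Lemma 8(a) with $B=\{z\}$ over the $\tilde O(1)$ pieces with $Y_\pi\subseteq W$, and use (8). This gives

$$b_{i,C\cup\{z\}}(p^W)=(1+o(1))\,b_{i,C}(p^W)+\tilde O(\varepsilon).$$

Multiply by $a_i$ and average over $R$.

(b) For such a term, $V_i$ contains a triple $t$ of core vertices. By genericity $t\notin\mathcal H$, and by definition $J(a_i,t,\tau)=\mathbb E_Ra_i$. By (14),

$$G_i(C,\xi)\le2m^w\,b_{i,C}(p)\,\mathbb E_Ra_i+\tilde O(n\varepsilon).$$

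Now apply (13).

(c) The pattern $C$ is safe for both worlds, so the errors in (14) sum to $o(1)$. We compare the main terms.

Suppose that $Y_\pi$ contains a vertex $r\notin V_i$. Then $\{r\}$ is not heavy for $b_i$, so

$$g_\pi(C)\le\mathbb E_p[b_{i,C}\,s_r]=O(\rho)\,(b_{i,C}(p)+\varepsilon).$$

Since $\sum_ib_{i,C}(p)\,\mathbb E_Ra_i\le h$, all such pieces together contribute $\tilde O(\rho)$.

For the other pieces, $Y_\pi\subseteq V_i$. The events $Y_\pi\subseteq W_\xi$ and $Y_\pi\subseteq W_{\xi'}$ prescribe colorings of $Y_\pi$ that differ only at vertices $r$ with $j(r)=j$. Change these colors one at a time. The change at $r$ alters the expectation in (14) by at most $J(a_i,t,\tau)$, where $t=\{r,u_j,v_{j,l}\}\subseteq V_i$. Since $p_r>0$ and $j(r)=j$, we have $t\notin\mathcal H$. As $\sum_\pi g_\pi(C)=b_{i,C}(p)$, the total change is $O(\rho)$ by (13). □

Fix $j$ and $l$. Let $C^{11}$ be the whole core. Obtain $C^{01}$ from it by deleting $u_j$, obtain $C^{10}$ by deleting $v_{j,l}$, and obtain $C^{00}$ by deleting both. These four patterns contain all hubs. Since $u_jv_{j,l}$ is an edge of $H$, every world $\xi$ satisfies

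$$\sum_i\big(G_i(C^{10},\xi)+G_i(C^{01},\xi)-G_i(C^{00},\xi)-G_i(C^{11},\xi)\big)=1.$$

By Lemma 14(a) and (b), the terms outside $I_{j,l}$ contribute $o(1)$ in total. By nonnegativity,

$$\sum_{i\in I_{j,l}}\big(G_i(C^{10},\xi)+G_i(C^{01},\xi)\big)\ge1-o(1).\tag{15}$$

Now draw $(\xi,C)$ from the test distribution, and condition on the values of $\xi$ outside $j$. Let $\xi_0$ be a fixed world with those values. With probability $\frac1\ell(1-\frac1\ell)$, the pattern contains $u_j$ but not $v_{j,l}$. In that case, Lemma 14(a) and (c) give

$$\sum_{i\in I_{j,l}}G_i(C,\xi)=\sum_{i\in I_{j,l}}G_i(C^{10},\xi_0)+o(1).$$

With the same probability, the pattern contains $v_{j,l}$ but not $u_j$, and the same equation holds with $C^{01}$. By (15) for $\xi_0$,

$$\mathbb E\sum_{i\in I_{j,l}}G_i(C,\xi)\ge\frac1\ell\Big(1-\frac1\ell\Big)-o(1).$$

Sum over the $k\ell$ disjoint sets $I_{j,l}$. Since $\sum_iG_i(C,\xi)=k-\alpha$, we again obtain the contradiction (7). This completes the proof of Theorem 1. □

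## 7 Concluding remarks and open questions

The bound in Theorem 3 cannot be improved to $\Omega(n^3)$ for either count. Wong's formulation splits each edge variable into two arc capacities, fixes their total, and requires a unit flow from a fixed vertex to each other vertex. Partition the vertices into blocks of size about $\log_2n$.

* To save variables, consider one flow and one ordered pair of blocks. Keep only the amounts leaving each vertex of the first block and entering each vertex of the second. Whether these amounts can be routed within the capacities is described by $O(n^2)$ cut conditions. This gives $O(n^3/\log n)$ variables and polynomially many constraints.
* To save constraints, consider one arc and one block of destinations. Split the capacity into nonnegative parts indexed by the subsets of the block. Define the flow to $r$ on this arc as the sum of the parts whose index contains $r$. This gives $O(n^3/\log n)$ constraints and polynomially many variables.

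Is $n^3/\log n$ the right order for polynomial-size formulations? Our proof needs the number $w$ in Lemma 6 to be constant, and we do not know the tradeoff when the other count is allowed to be as large as $2^{n^{\delta}}$. Finally, Theorems 3 and 4 limit how far the method of [4] can extend, but they leave open the question raised there for generalized Steiner networks.
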